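# A Sharp 2 − 2/M Approximation Threshold for Adversarially Robust Testing of Boundedly Many Gaussian Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax defense against a norm-bounded adversary is known for two signal templates in Gaussian noise, but not for several. We consider $M$ classes formed from a fixed number of known, equiprobable templates in white Gaussian noise of arbitrary dimension. The benchmark is the minimax error over all randomized classifiers.

For an $\ell_\infty$-bounded adversary who sees the noise, we construct a randomized defense within a factor $1+\delta$ of minimax at every signal-to-noise ratio (SNR). For any compact convex attack set, we construct a deterministic defense within a factor $2-2/M+\delta$, and within $1+\delta$ at high SNR. Each construction solves a number of convex programs that is very large but independent of the dimension.

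The factor $2-2/M$ is sharp. For every $M\ge3$ and every smaller factor, approximating the minimax error under polytope attacks is NP-hard for some fixed number of templates. If the adversary does not see the noise, then already for two such classes it is NP-hard to tell whether the minimax error is near $0$ or near $1/2$.

## I. Introduction

Small, deliberate perturbations can make an accurate classifier fail. To judge a defense against them, one needs to know the best achievable error. Puranik, Madhow and Pedarsani [1] examined this question for known signals in Gaussian noise under $\ell_\infty$ attacks. They proposed a generalized likelihood ratio test (GLRT), which estimates the attack together with the class. For two signals they compared it with the minimax rule of [2], a linear detector. For more signals no minimax rule was available, so they used a heuristic benchmark, the pairwise robust linear (PRL) classifier. They also distinguished *noise-aware* adversaries, who see the noise realization, from *noise-agnostic* ones, who do not.

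This paper determines how well the multi-class minimax problem can be approximated when the number of templates is fixed and the dimension grows. Our defense has the form of a GLRT. It subtracts the most favorable admissible attack and scores the residual. The score comes from a linear program and replaces the Gaussian likelihood.

**Contributions:** For a fixed number of equiprobable templates, divided into $M$ classes and observed in white Gaussian noise, we prove the following.

- In the noise-aware $\ell_\infty$ model of [1], a randomized rule using a dimension-free number of linear statistics is within a factor $1+\delta$ of minimax (Theorem 1).
- For every compact convex attack set, a deterministic rule of this kind is within a factor $2-2/M+\delta$ of the noise-aware minimax error. The factor is $1+\delta$ for two classes, and for any number of classes at high SNR (Theorem 1).
- For symmetric polytope attacks and a large enough constant number of templates, any factor below $2-2/M$ is NP-hard for the minimax error. Unconditionally, no such factor is always attainable with $d^{1/3}$ linear statistics in dimension $d$ (Theorem 2).
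- For such attacks and two classes, the noise-agnostic minimax error is NP-hard to approximate within any constant factor, again with constantly many templates (Theorem 3). The weaker adversary therefore poses the harder computational problem.

These results concern dependence on the dimension. The constants in the general construction are of tower type.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $x[i]$ for a coordinate, $\mathbf 1_k$ for a standard basis vector, and $P_W$ for orthogonal projection onto $W$. The standard Gaussian measure on any Euclidean space is $\gamma$, its density is $\phi$, and the scalar tail is $Q$. For $s\in(0,1)$ we always put $\rho=\sqrt{1-s^2}$, so that $1-\rho\le s^2$.

## II. Related Work

For two templates, the optimal test is linear against both noise-aware [2] and noise-agnostic [4] adversaries. Some three-class problems with collinear means are treated in [3]. Goldenshluger, Juditsky and Nemirovski [5] combine pairwise tests to decide among several convex hypotheses. The usual guarantee for such combinations loses a factor that grows with the number of hypotheses. Section VI shows that PRL does suffer a growing loss.

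The optimal multi-class adversarial risk was expressed through multimarginal transport in [6] and through conflict hypergraphs in [7]. Observations 1 and 2 below are the elementary directions of that duality. The algorithms of [7], [8] apply to finitely supported data, and directly discretizing a Gaussian takes exponentially many points in the dimension. With an unbounded number of points, deterministic classification is a vertex cover problem [7], for which hardness below factor two was recently announced [9]. We do not use that result. Our hardness holds for constantly many templates and arises from the dimension.

Several of our tools have earlier sources. Dimension-free approximation of Gaussian partitions was established for noise stability in [10]. Proposition 3 applies displacement convexity [11] for general convex costs [12], [13], and is a constrained relative of Talagrand's transport inequality. The rounding factor $2-2/M$ is due to Hochbaum [14], using the half-integrality theorem of [15]. Hiding a random signal by matching moments is standard in detection theory [16].

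## III. GLRT-Based Defense with Designed Scores

**Gaussian hypothesis testing:** There are $n$ equiprobable templates $\mu_k\in\mathbb R^d$ with labels $c(k)$ taking $M\ge2$ values. The observation is
$$X=\mu_k+e+N,\qquad e\in K,\qquad N\sim\gamma,$$
where $K$ is nonempty, compact and convex. The model of [1], after scaling, has $n=M$ and $K=[-\epsilon,\epsilon]^d$. Repeating templates gives rational priors. A common nonsingular noise covariance can be absorbed into $K$ by whitening.

**Noise-aware and noise-agnostic adversaries:** A classifier is a Borel map $h$ giving the probability $h_y(X)$ of outputting label $y$. Its noise-aware error is
$$R(h)=\frac1n\sum_k\mathbb E\sup_{e\in K}\big(1-h_{c(k)}(\mu_k+e+N)\big).$$
Moving the supremum outside the expectation gives the noise-agnostic error. The two infima over $h$ are $R^*$ and $R^*_{\rm agn}$.

For templates with different labels, put $C_{kl}=\mu_k-\mu_l+K-K$ and let $v_{kl}$ be its point of least norm. Then
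$$\langle v_{kl},u\rangle\ge|v_{kl}|^2\qquad(u\in C_{kl}).\tag{1}$$
We measure SNR by $r=\frac12\min|v_{kl}|$. A *program over $K$* is a convex quadratic program with linear constraints in which boundedly many vector variables are also required to lie in $K$.

**Theorem 1.** *For every $n$ and $\delta>0$ there are constants $G$ and $r_0$, depending on nothing else, such that one can construct a classifier $h$ and a number $\hat R\ge R(h)$ as follows.*

*(a) For every $K$, $h$ is deterministic and $\hat R\le(2-2/M+\delta)R^*$.*

*(b) If $r\ge r_0$, $h$ is deterministic and $\hat R\le(1+\delta)R^*$.*

*(c) If $K=[-\epsilon,\epsilon]^d$, $h$ is randomized and $\hat R\le(1+\delta)R^*$.*

*In each case $h$ depends on at most $G$ linear functionals of $X$. Constructing or evaluating it takes at most $G$ programs over $K$ and $G\,\mathrm{poly}(d)$ real operations, including square roots and evaluations of $Q$.*

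**Conflicts:** A *system* $\mathcal C$ is a graph on $n$ vertices with a nonempty compact convex set $C_{kl}=-C_{lk}$ on each edge, all in one Euclidean space. Our testing problem gives a system whose edges join different labels. Projecting all the sets onto $W$ gives a system $P_W\mathcal C$ in $W$.

A *conflict* is a tuple $(x_k)_{k\in S}$, indexed by a clique with $|S|\ge2$, such that $x_l-x_k\in C_{kl}$ for all distinct $k,l\in S$. A *packing* is a measure $\Pi$ on tuples whose $x_k$-marginal is at most $\gamma$ for every $k$. Its mass is at most $n$, and its *value* is $\int(|S|-1)\,d\Pi$. Let $\nu^+(\mathcal C)$ be the supremum of the values of packings of conflicts. Let $\nu(\mathcal C)$ be the same supremum using pairs only.

**Observation 1.** *We have $2Q(r)\le\nu\le nR^*$. If $K=[-\epsilon,\epsilon]^d$, then also $\nu^+\le nR^*$.*

For a conflicting pair, the sets $\mu_k+x_k+K$ have a common point. For cubes this holds for every conflict, since pairwise intersecting boxes have a common point. The losses at that point sum to at least $|S|-1$. Integrating against a packing gives the upper bounds. For the lower bound, give the pairs $(x,x+v_{kl})$ the density $\min\{\phi(x),\phi(x+v_{kl})\}$, which has mass $2Q(|v_{kl}|/2)$.

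**Covers:** A *cover* is a family of $[0,1]$-valued functions $f_k$ with $\sum_{k\in S}f_k(x_k)\ge|S|-1$ on every conflict. Its *cost* is $\sum_k\int f_k\,d\gamma$. A $\{0,1\}$-valued family need only be checked on pairs. All our covers are constant on each of boundedly many polyhedral pieces.

**Observation 2.** *Such a cover gives a classifier with $nR(h)$ at most its cost. The classifier is deterministic if the cover is $\{0,1\}$-valued.*

Define the GLRT scores
$$\psi_y(X)=\max_{k:\,c(k)=y}\ \max_{e\in K}\ \big(1-f_k(X-\mu_k-e)\big).$$
The maximizing residuals for the different labels form a conflict, so $\sum_y\psi_y\le1$. Output $y$ with probability $\psi_y$, and give any remaining probability to a fixed label. Under template $k$, every attack has loss at most $f_k(N)$. Evaluating the scores takes one program over $K$ for each piece.

## IV. Near-Minimax Multi-Class Testing

### A. Solving the problem in a subspace

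We first show how to move a packing between spaces.

**Proposition 1.** *Let $\Pi$ be a packing, and let $T$ be a linear map into another Euclidean space with $\|T\|\le\rho$. Measurably assign to each tuple $x$ a tuple $x'$ in that space with the same indices, and put $\xi=\max_k|x_k'-Tx_k|$. Then there is a packing of common translates of the tuples $x'$ whose value is at least that of $\Pi$ minus $(n^2/s)\int\xi\,d\Pi$.*

*Proof:* Let $\kappa$ be the density of $\mathcal N(0,I-TT^*)$. Replace $x$ by $(x_k'+z)_k$, where $z$ has the subprobability density $\min_k\kappa(z+x_k'-Tx_k)$. The $k$th entry has density at most $\kappa(\cdot-Tx_k)$. This kernel maps $\gamma$ to $\gamma$, so the result is a packing.

Since $I-TT^*\succeq s^2I$, shifting $\kappa$ by a vector of length $\xi$ changes it by at most $\xi/s$ in total variation. Each tuple therefore loses at most a fraction $n\xi/s$ of its mass. Its weight $|S|-1$ is at most $n$. ∎

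Common translates of conflicts are conflicts, so we will always take $x'$ to be a conflict.

**Proposition 2.** *Let the graph of $\mathcal C$ be properly colored with $M\ge2$ colors. Given $W$ and $\delta$, one can compute a cover of cost at most $\nu^+(P_W\mathcal C)+\delta$, and a $\{0,1\}$-valued cover of cost at most $(2-2/M)\nu(P_W\mathcal C)+\delta$. They depend only on $P_Wx$. The numbers of pieces and of programs are bounded in terms of $n$, $\delta$ and $\dim W$.*

*Proof:* Take a centered box in $W$ of Gaussian measure at least $1-\delta/(2n)$, and let $\beta$ be its Euclidean radius. Set $f_k=1$ outside the box. Divide the box into cells of diameter at most $s^2$. Minimize the cost over nonnegative cellwise constant functions, imposing the cover inequality on every tuple of closed cells that contains a conflict of $P_W\mathcal C$. Truncating a solution at one keeps it feasible, because subtuples are also constrained.

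A dual solution assigns weights to these tuples of cells. Spread each weight according to the product of the conditional Gaussian laws on its cells. This gives a packing whose value is the optimum of the linear program. Apply Proposition 1 with $T=\rho I$, taking $x'$ to be a fixed conflict in the same cells. Since $\xi\le(1+\beta)s^2$, the optimum is at most $\nu^+(P_W\mathcal C)+n^3(1+\beta)s$.

With pair constraints only, the same bound holds with $\nu$. This vertex cover program has an optimum with values in $\{0,\frac12,1\}$ [15]. Among the variables equal to $\frac12$, round the heaviest color down and the others up [14]. The cost grows by a factor of at most $2-2/M$. Finally, take $s$ small. ∎

### B. A sufficient subspace for convex attacks

An admissible attack can have very large Euclidean norm. The next statement shows that such attacks are almost unnecessary for pair conflicts. Its proof is in Appendix A.

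**Proposition 3.** *Let $C$ be compact and convex. Let $\Pi$ be a compactly supported measure on pairs with $y-x\in C$, both of whose marginals are at most $\gamma$. There is another such measure $\Pi'$ with the same marginals and*
$$\int e^{|y-x|^2/8}\,d\Pi'\le1.$$

**Proposition 4.** *There are $m$ and $\beta$, depending only on $n$ and $\delta$, such that every system has a packing of pair conflicts of value at least $\nu-\delta$ which uses at most $m$ combinations of an edge and a difference vector. All these vectors have norm at most $\beta$.*

*Proof:* Orient the edges and take a compactly supported packing of value at least $\nu-\delta/3$. Apply Proposition 3 on each edge. Then delete the pairs whose difference $u$ has $|u|>\beta$. This loses at most $n^2e^{-\beta^2/8}\le\delta/3$ for large $\beta$. Call the result $\Pi$.

Set $V_0=\{0\}$. Given $V_j$, write $P_j=P_{V_j}$ and divide its ball of radius $\beta$ into cells of diameter at most $s^2$. Let $b_j$ be the conditional mean of $u$ given the edge and the cell of $P_ju$. By convexity, $b_j$ lies in the set of that edge and has norm at most $\beta$. Let $V_{j+1}$ be spanned by $V_j$ and the values of $b_j$. The number of these values is bounded in terms of $j,n,\beta,s$.

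Jensen's inequality gives
$$\int|b_j-P_jb_j|^2\,d\Pi\le\int\big(|P_{j+1}u|^2-|P_ju|^2\big)\,d\Pi .$$
The right sides sum to at most $n\beta^2$. For some $j\le\beta^2/s^4$ the left side is therefore at most $ns^4$. Also $|P_jb_j-P_ju|\le s^2$, so
$$\int|b_j-\rho P_ju|\,d\Pi\le n(2+\beta)s^2.$$
Apply Proposition 1 with $T=\rho P_j$, assigning $(Tx,Tx+b_j)$ to $(x,y)$. The loss is at most $n^3(2+\beta)s\le\delta/3$ for small $s$. ∎

**Proposition 5.** *For every system one can compute a subspace $W$ with $\nu(P_W\mathcal C)\le\nu(\mathcal C)+2\delta$. Its dimension and the number of programs are bounded in terms of $n$ and $\delta$.*

*Proof:* Take $m,\beta$ from Proposition 4. For each order at most $m$, choose a finite set of positive semidefinite matrices $A'$ such that every positive semidefinite $A$ of trace one has some $A'$ with
$$A\preceq A'\preceq A+\frac{s^4}{m\beta^2}I.$$
For every list $C_1,C_2,\dots$ of at most $m$ edge sets, with repetitions allowed, and every $A'$ of that order, solve
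$$\min_{u_i\in C_i}\|u\|_{A'}^2,\qquad \langle u,u'\rangle_{A'}=\sum_{i,j}A'_{ij}\langle u_i,u'_j\rangle.\tag{2}$$
Let $W$ be spanned by the vectors of one minimizer of each program.

Apply Proposition 4 to $P_W\mathcal C$, obtaining differences $b_i\in P_WC_i$. For the corresponding list, let $u^*$ be the chosen minimizer of (2). Optimality gives $\langle u^*,u\rangle_{A'}\ge\|u^*\|_{A'}^2$ for every feasible $u$. Take $u$ with $P_Wu_i=b_i$. Since each $u_i^*$ lies in $W$, Cauchy–Schwarz gives $\|u^*\|_{A'}\le\|b\|_{A'}$. Hence
$$\|u^*\|_A^2\le\|b\|_A^2+s^4.$$

The function $\|u\|_A^2-\|b\|_A^2$ is convex in $u$ and linear in $A$, and both range over compact convex sets. By the minimax theorem, a single feasible $u$ satisfies this inequality for all $A$. Equivalently,
$$\Big|\sum_it_iu_i\Big|^2\le\Big|\sum_it_ib_i\Big|^2+s^4|t|^2\quad\text{for all }t.$$
Thus $(b_i,s^2\mathbf 1_i)\mapsto u_i$ extends to a linear contraction on $W\oplus\mathbb R^m$. Its restriction $T_0$ to $W$ satisfies $|u_i-T_0b_i|\le s^2$.

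Apply Proposition 1 with $T=\rho T_0$, assigning $(Tx,Tx+u_i)$ to $(x,x+b_i)$. This gives a packing for $\mathcal C$ and loses at most $n^3(1+\beta)s\le\delta$ for small $s$. ∎

A list of length one in (2) returns the binary minimax direction $v_{kl}$. Longer lists supply the additional directions used by our defense.

### C. A sufficient subspace for $\ell_\infty$ attacks

For cubes we can preserve conflicts of every size.

**Proposition 6.** *If $K=[-\epsilon,\epsilon]^d$, one can compute $W$, of dimension bounded in terms of $n$ and $\delta$, with $\nu^+(P_W\mathcal C)\le\nu^+(\mathcal C)+\delta$.*

*Proof:* Put $a_{kl}[i]=\mu_k[i]-\mu_l[i]-2\epsilon$. A tuple on a clique is a conflict exactly when $x_l-x_k\ge a_{kl}$ coordinatewise for all ordered pairs. Call an edge *near* if $|v_{kl}|\le\beta$. Let $w[i]$ be the maximum of zero and the numbers $a_{kl}[i]$ over near ordered edges. Then $|w|\le n\beta$. Where $w[i]>0$, consider the ratios $a_{kl}[i]/w[i]\le1$ for these edges.

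Define
$$L_0=1,\qquad m_j=\big(2+(L_j+1)/s^2\big)^{n^2},\qquad L_{j+1}=2m_j/s^4.$$
A coordinate has a ratio in $[-L_{j+1},-L_j)$ for at most $n^2$ values of $j$. For some $j\le n^4\beta^2/s^4$, the coordinates with such a ratio therefore satisfy $\sum w[i]^2\le s^4$. Discard them, together with those where $w[i]=0$.

Group the remaining coordinates by recording, for each ratio, either that it is below $-L_{j+1}$ or which interval of length $s^2$ in $[-L_j,1]$ contains it. There are at most $m_j$ groups. Write $w_I$ for the restriction of $w$ to a group $I$, and discard the groups with $|w_I|<s^2/\sqrt{m_j}$. Let $P$ project onto the span of the remaining $w_I$. Let $W$ be spanned by these vectors and all the $v_{kl}$.

Take a packing of conflicts of $P_W\mathcal C$. By (1), deleting the tuples that contain an edge which is not near loses value at most $n^3Q(\beta/2)$. By Markov's inequality, deleting those with some $|Px_k|>\sqrt{m_j}/s^2$ loses at most $n^2s^4$.

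In a remaining tuple, $P(x_l-x_k)=Pu$ for some $u\ge a_{kl}$. On a retained group, $Pu=\theta w$, where $\theta$ is a weighted average of the numbers $u[i]/w[i]$. The two norm bounds give $|\theta|\le L_{j+1}$. For either kind of recorded ratio, it follows that $\theta\ge a_{kl}[i]/w[i]-s^2$ throughout the group. On discarded coordinates, $Pu=0\ge a_{kl}-w$. Since $(1-\rho)a_{kl}\le s^2w$, we obtain
$$\rho P(x_l-x_k)\ge a_{kl}-z$$
for one fixed vector $z\ge0$ with $|z|\le(2n\beta+2)s^2$.

The numbers $(\mu_k+\rho Px_k)[i]$, $k\in S$, thus have range at most $2\epsilon+z[i]$. Clip them from above at their minimum plus $2\epsilon$. This produces a conflict $x'$ of $\mathcal C$ with $|x_k'-\rho Px_k|\le|z|$. Proposition 1 loses at most $n^3(2n\beta+2)s$. Choose $\beta$ large and then $s$ small. ∎

### D. Relative error at high SNR

An additive guarantee says little when $R^*$ is small. We now reduce the high-SNR problem to bipartite systems at a fixed SNR.

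**Proposition 7.** *For $r\ge r_0(n,\delta)$, one can compute a $\{0,1\}$-valued cover of cost at most $(1+\delta)\nu$, with complexity bounded as in Theorem 1.*

*Proof:* Put $q=Q(r)$. For $r\ge1$ and $t\ge0$, the standard bounds on the Gaussian hazard rate give
$$Q(r+t/r)\le e^{-t}q,\qquad Q(r-t/r)\le e^{2t}q.\tag{3}$$
The constants $L,L',D,D',r_0$ below are chosen in that order and depend only on $n$ and $\delta<1$.

**Localization:** Put $\hat v_{kl}=v_{kl}/|v_{kl}|$, and let $V$ be the span of these vectors. Using the maximum norm in an orthonormal basis of $V$, define
$$H_{kl}=\big\{x:\ |\langle\hat v_{kl},x\rangle+r|\le L/r,\ \ \|P_Vx+r\hat v_{kl}\|_\infty\le L'\big\},$$
$$Z_{kl}=\{x:\langle\hat v_{kl},x\rangle\le-r+L/r\}\setminus H_{kl}.$$
By (3) and independence of orthogonal Gaussian components, $\gamma(Z_{kl})\le\delta q$ when $L$, $L'$ and $r$ are large. By (1), a conflict $(x,y)$ on $(k,l)$ has $\langle\hat v_{kl},x\rangle+\langle\hat v_{lk},y\rangle\le-2r$. Hence either $x\in Z_{kl}$, or $y\in Z_{lk}$, or $(x,y)\in H_{kl}\times H_{lk}$.

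**Splitting:** Divide the ordered edges into *clusters*, the connected components of the intersection graph of the sets $H_{kl}$. Fix a cluster and one of its unit vectors $\hat v$. On the union of its sets, both $|P_Vx|^2-r^2$ and $\xi=P_Vx+r\hat v$ are bounded in terms of $n,L,L'$. The identity $|P_Vx|^2-r^2=|\xi|^2-2r\langle\hat v,\xi\rangle$ then gives
$$|\langle\hat v,x\rangle+r|\le D/r.\tag{4}$$
Since $H_{lk}=-H_{kl}$, reversing edges maps clusters to clusters. By (4), no cluster maps to itself when $r^2>D$.

Choose one cluster from each reversed pair. Form a bipartite system $\mathcal C'$ with a left and a right copy of each template. For $(k,l)$ in the cluster, join left $k$ to right $l$ with the set
$$C_{kl}\cap\{u:\langle\hat v,u\rangle\ge2r-2D/r\},$$
omitting empty sets. By (4), $\{0,1\}$-valued covers of these systems together with the sets $Z_{kl}$ cover $\mathcal C$.

Conversely, take packings of these systems and delete the pairs that meet their sets $Z_{kl}$ or $Z_{lk}$. What remains adds up to a packing for $\mathcal C$, because different clusters occupy disjoint regions. Therefore
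$$\sum_{\mathcal C'}\nu(\mathcal C')\le\nu(\mathcal C)+n^2\delta q.\tag{5}$$

**Rescaling:** In $\mathcal C'$, write $\langle\hat v,x\rangle=-r+t/r$ on the left and $\langle\hat v,y\rangle=r-t'/r$ on the right. Conflicts satisfy $t+t'\le2D$. Each conflict thus has an entry in a tail, $t<-D'$ or $t'<-D'$, or has both entries in the window $|t|,|t'|\le D'+2D$. By (3), the tails have total mass at most $\delta q$ for large $D'$.

Replace $r$ by $r_0$, keeping $t$, $t'$ and the components orthogonal to $\hat v$ fixed. The left and right maps are affine with the same linear part, so they produce a system $\mathcal C''$. Its tails have total mass at most $\delta Q(r_0)$. The density of $t$ is $r^{-1}\phi(r)e^{t-t^2/(2r^2)}$, and $Q(r)\sim\phi(r)/r$. For large $r_0$ and all $r\ge r_0$, the maps therefore multiply measure on the window by $Q(r_0)/q$, up to a factor $1+\delta$. In particular,
$$\nu(\mathcal C'')\le(1+\delta)\frac{Q(r_0)}q\,\nu(\mathcal C')+\delta Q(r_0).$$

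Propositions 2 and 5, with two colors, give a $\{0,1\}$-valued cover of $\mathcal C''$ of cost at most $\nu(\mathcal C'')+\delta Q(r_0)$. Pull it back on the window and add the tails. This covers $\mathcal C'$ at cost at most $(1+\delta)^2\nu(\mathcal C')+5\delta q$. By (5), the total cost is at most $(1+\delta)^2\nu(\mathcal C)+O(n^2\delta q)$. Since $\nu(\mathcal C)\ge2q$, decreasing $\delta$ finishes the proof. ∎

*Proof of Theorem 1:* If $r\ge r_0$, use Proposition 7. Otherwise $nR^*\ge2Q(r_0)$, so it suffices to have additive error $\delta Q(r_0)$ in the cost. Propositions 2 and 5 provide this for (a), and Propositions 2 and 6 provide it for (c). Let $\hat R$ be the cost divided by $n$, and apply Observations 1 and 2. ∎

**Rational input:** From now on, a polytope is given as a linear image of the solution set of rational linear inequalities. For such input, programs (2) with rational $A'$ can be solved exactly in polynomial time. The cells can be defined in a rational orthogonal basis of $W$, and their probabilities are needed only to constant precision. For fixed $n$ and $\delta$, a number between $R^*$ and $(2-2/M)R^*+\delta$ is thus computable in polynomial time on a Turing machine.

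## V. Limits of Efficient Approximation

**Theorem 2.** *Fix $M\ge3$ and $\eta>0$. There is a constant $n$ such that the following hold for instances with $n$ templates, $M$ labels and a centrally symmetric polytope $K$.*

*(a) It is NP-hard to distinguish $R^*\ge1-1/M-\eta$ from $R^*\le1/2+\eta$.*

*(b) In arbitrarily large dimensions $d$, there are instances with $R^*\le1/2+\eta$ on which every classifier depending on at most $d^{1/3}$ linear functionals has error at least $1-1/M-\eta$.*

*Both statements remain true, with the same numerical thresholds, when every template is given its own label.*

The ratio of the thresholds tends to $2-2/M$ as $\eta\to0$. By the last sentence, every factor below two is NP-hard for some fixed number of classes with one Gaussian per class.

**Theorem 3.** *For every $\eta>0$ there is a constant $n$ such that, with $n$ templates, two labels and a centrally symmetric polytope $K$, it is NP-hard to distinguish $R^*_{\rm agn}\ge1/2-\eta$ from $R^*_{\rm agn}\le\eta$.*

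We take $\eta$ small and prove both theorems with $O(\eta)$ in place of $\eta$.

### A. Encoding a formula in signal energies

We reduce from the following result of Feige [17]. Consider 3SAT formulas with three distinct variables per clause and five occurrences per variable. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.

**Proposition 8.** *Fix $\eta,\Gamma>0$ and a sufficiently large constant $p_0$. From a formula one can construct in polynomial time:*

- *blocks of lengths $p_0<\dots<p_J$, with total length $p\le2p_J$ and $\sum_jp_j^{-0.1}\le\eta$;*
- *a diagonal matrix $\Lambda$ equal to $\alpha_j\in[\frac12p_j^{-0.2},p_j^{-0.2}]$ on block $j$;*
- *nonempty polytopes $\mathcal A_\sigma$, for $\sigma\in\{\pm1\}^{p_0}$, and $\mathcal B$, all contained in $\Lambda[-1,1]^p$.*

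*They have the following properties.*

*(i) If the formula is satisfiable, there are independent random $(\sigma,a)$ and $b$, with $\sigma$ uniform, $a\in\mathcal A_\sigma$ and $b\in\mathcal B$, as follows. For $\Sigma=I$ or $I-\Lambda^2$, adding independent $\mathcal N(0,\Sigma)$ noise to either $a$ or $b$ gives a law within total variation $\eta$ of $\mathcal N(0,\Sigma+\Lambda^2)$.*

*(ii) If the formula is far, then for all $\sigma$, $a\in\mathcal A_\sigma$ and $b\in\mathcal B$, some block $j$ satisfies*
$$\big||a^{(j)}|^2-|b^{(j)}|^2\big|>\Gamma p_j^{0.55}.$$

*(iii) For every formula, the conclusion of (i) holds if the noise is added to $b+b'$ instead of $b$. Here $b'$ is independent of the rest, has independent uniform entries $\pm\alpha_J$ on block $J$, and vanishes elsewhere.*

The proof is in Appendix B. We also need to realize different signal sets with one symmetric attack set. Given polytopes $K_1,\dots,K_n$ in the centered ball of radius $\varrho\ge1$, put
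$$\mu_k=(L\mathbf 1_k,0),\qquad K=\operatorname{conv}\bigcup_k\pm\big(\{-L\mathbf 1_k\}\times K_k\big).\tag{6}$$
The convex hull of a union of polytopes has a description of polynomial size [18]. We call the first $n$ coordinates the *tag*.

**Observation 3.** *We have $\{0\}\times K_k\subset\mu_k+K$. Every $(L\tau,\theta)\in\mu_k+K$ satisfies*
$$\tau[k]\ge\sum_{l\ne k}|\tau[l]|,\qquad \operatorname{dist}(\theta,K_k)\le2\varrho\,\tau[k].\tag{7}$$
*Every $(L\tau,\theta)\in C_{kl}$ satisfies $\operatorname{dist}(\theta,K_k-K_l)\le2\varrho\|\tau\|_1$.*

Let $\lambda,\lambda'$ be the weights on the positive and negative pieces of (6). Then $\tau=\mathbf 1_k-\lambda+\lambda'$, so $\tau[k]\ge1-\lambda[k]\ge\sum_{l\ne k}|\tau[l]|$. This proves (7). For $C_{kl}=\mu_k-\mu_l+2K$, the weights sum to two, with $\lambda[k]\ge1-|\tau[k]|$ and $\lambda'[l]\ge1-|\tau[l]|$. This proves the last claim.

### B. Noise-aware adversary

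*Proof of Theorem 2:* Index the templates by the functions $k:\{\pm1\}^{p_0}\to\mathbb Z_M$, and let $c(k)=\sum_\sigma k(\sigma)\in\mathbb Z_M$. A *line of type $\sigma$* consists of $M$ templates that differ only at $\sigma$. A line contains each label once, and two templates share at most one line.

Choose distinct rational points $\zeta_y$, $y\in\mathbb Z_M$, on the complex unit circle. Identify $\mathbb C^p$ with $\mathbb R^{2p}$, and apply (6) to
$$K_k=\operatorname{conv}\big\{(L'\mathbf 1_E,\ L'u,\ \zeta_{c(k)}u):\ E\ni k\text{ a line of type }\sigma,\ \ u\in\mathcal A_\sigma+\mathrm i\mathcal B\big\}.$$
The dimension is $d=4p+O(1)$. We choose $L'$ and then $L$ as sufficiently large polynomials in $d$.

**Satisfiable formulas:** Draw $\sigma$ and $u=a+\mathrm ib$ as in (i), a uniform line $E$ of type $\sigma$, and a uniform $k\in E$. Then $k$ is uniform and independent of $(\sigma,u)$. Let $Z\in\mathbb C^p$ have independent real and imaginary parts with law $\mathcal N(0,I-\Lambda^2)$. Define $N$ to be $Z-\zeta_{c(k)}u$ in its last part and independent standard Gaussian elsewhere. By (i) and rotational symmetry of $Z$, the law of $N$ given $k$ is within $2\eta$ of $\gamma$.

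An admissible attack produces the observation $(0,L'\mathbf 1_E,L'u,\zeta_{c(k)}u)+N$. Its last part is $Z$, so given $E$ it is independent of $k$. Every classifier therefore errs with probability at least $1-1/M$ in this experiment. The worst-case loss is a $[0,1]$-valued function of $(k,N)$, so $R^*\ge1-1/M-2\eta$.

**Far formulas:** Call a noise vector *typical* if its norm is at most $d$ and its last part satisfies
$$\Big|\sum_{i\in\text{block }j}N[i]^2\Big|\le p_j^{0.55}\quad\text{for all }j.$$
These are complex squares, with mean zero and second absolute moment $8$. By Chebyshev's inequality, the noise is typical with probability $1-O(\eta)$.

Suppose that three templates explain one observation with admissible attacks and typical noise. Their noiseless signals differ by at most $2d$. Adding the three tag inequalities in (7) gives $\tau[k]=O(d/L)$ for each of them. The remaining part of each signal is thus within $O(\varrho d/L)$ of a point $(L'\lambda_k,L'u_k,\zeta_{c(k)}u_k)$ of $K_k$.

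The three probability vectors $\lambda_k$ agree up to $O(d/L')$, and so do the three $u_k$. Each $\lambda_k$ is supported on lines through $k$. Hence all three put weight $1-O(d/L')$ on one common line, say of type $\sigma$. For large $L'$ and $L$, there is consequently a single $u=a+\mathrm ib\in\mathcal A_\sigma+\mathrm i\mathcal B$ such that the last part $z$ of the observation satisfies
$$|z-\zeta_{c(k)}u-N_k|\le1/(3d)$$
for all three templates, where $N_k$ is the last part of the corresponding noise.

For every block $j$, the polynomial $\zeta\mapsto\sum_{i\in\text{block }j}(z[i]-\zeta u[i])^2$ therefore has modulus at most $2p_j^{0.55}$ at three distinct points $\zeta_y$. By interpolation, its leading coefficient has modulus at most $\Gamma p_j^{0.55}$, where $\Gamma$ depends only on $M$. The real part of that coefficient is $|a^{(j)}|^2-|b^{(j)}|^2$. This contradicts (ii).

So at most two templates have a typical explanation of any observation. Output the label of one of them, chosen uniformly. This gives $R^*\le1/2+O(\eta)$ and proves (a).

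**Few linear statistics:** Take arbitrarily large far formulas, and run the first experiment with $a,b$ from (iii). Every classifier still errs with probability at least $1-1/M$. Let $N'$ be $N$ with $\mathrm i\zeta_{c(k)}b'$ subtracted from its last part. Given $k$, the law of $N'$ is within $2\eta$ of $\gamma$.

If $h$ depends only on $P_WX$, its worst-case loss depends only on $(k,P_WN)$. Given $(k,u,b')$, the vectors $P_WN$ and $P_WN'$ are Gaussian with a common covariance at least $I/2$. The mean square distance between their means is at most
$$\alpha_J^2\dim W\le p_J^{-0.4}d^{1/3}\to0.$$
Hence $R(h)\ge1-1/M-2\eta-o(1)$, proving (b). All these arguments apply unchanged if the task is to output $k$ itself. ∎

### C. Noise-agnostic adversary

*Proof of Theorem 3:* Take $\Gamma=2$. For each $\sigma$, use one template with $K_k=\mathcal A_\sigma$ and label 1, and one with $K_k=\mathcal B$ and label 2. Apply (6). If the formula is satisfiable, the attacks in (i) are independent of the noise and bring the two class laws within $2\eta$ of each other. Thus $R^*_{\rm agn}\ge1/2-\eta$.

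Suppose that the formula is far. Fix a template $k$ and an attack, giving the signal $(L\tau,\theta)$. Write the observation as $(L\hat\tau,Y)$ and put $\xi=1/(100\varrho)$. For polynomially large $L$, we have $\|\hat\tau-\tau\|_1\le\xi$ except with probability $\eta$. We describe a classifier and bound its errors on this event.

If $\|\hat\tau\|_1\le30\xi$, output 2 exactly when some $b\in\mathcal B$ satisfies
$$\big||Y^{(j)}|^2-p_j-|b^{(j)}|^2\big|\le p_j^{0.55}\quad\text{for all }j.\tag{8}$$
In this case (7) places $\theta$ within distance one of a fixed $y\in K_k$. The statistic $|Y^{(j)}|^2-p_j$ has mean $|y^{(j)}|^2+O(p_j^{0.3})$ and variance $O(p_j)$. Thus (8) holds with $y$ in place of $b$ except with probability $O(\eta)$. By (ii), the decision is then correct.

If $\|\hat\tau\|_1>30\xi$, call $l$ a *candidate* when $\hat\tau[l]\ge\|\hat\tau\|_1/2-2\xi$. By (7), $k$ is a candidate. Every candidate has $\tau[l]>\|\tau\|_1/3$. There is therefore at most one other possible candidate $l$, and it is determined by the attack. If the candidates share a label, output it. Otherwise use the linear test midway between $\mu_k+K$ and $\mu_l+K$ along $v_{kl}$. By (1), it errs with probability at most $Q(|v_{kl}|/2)$.

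Vectors in $\Lambda[-1,1]^p$ have norm at most $p_j^{0.3}$ on block $j$. Hence (ii) gives $\operatorname{dist}(\mathcal A_\sigma,\mathcal B)\ge p_0^{1/4}$. For $L\ge2\varrho\sqrt n$, Observation 3 then gives $|v_{kl}|\ge p_0^{1/4}/2$. A union bound yields $R^*_{\rm agn}=O(\eta)$. ∎

## VI. Example and Discussion

The union bound gives $nR(\mathrm{PRL})\le\sum_{k<l}2Q(|v_{kl}|/2)$. Adding the pair packings of Observation 1, each with weight $1/(n-1)$, shows that PRL is within a factor $n-1$ of minimax.

A growing loss occurs even for $\ell_\infty$ attacks at high SNR. Take $\mu_0=0$ and the $m=2^{d-1}$ templates $(2\epsilon+2r,\pm\frac32\epsilon,\dots,\pm\frac32\epsilon)$, all with distinct labels. Let $r\to\infty$ and $\epsilon/r\to\infty$. Only the tests against $\mu_0$ contribute to first order, and all of them threshold the first coordinate. Hence $nR(\mathrm{PRL})\sim(m+1)Q(r)$. Moving the common threshold toward $\mu_0$ by $(\ln m)/(2r)$ gives $nR\sim2\sqrt m\,Q(r)$. PRL therefore loses a factor of at least about $\sqrt m/2$, whereas Theorem 1 loses $1+\delta$.

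## VII. Conclusion

For a fixed number of Gaussian templates, the noise-aware minimax problem under $\ell_\infty$ attacks in white noise can be solved to any relative accuracy with a dimension-free number of linear statistics. For general convex attacks, the threshold for approximating the randomized minimax error is $2-2/M$. Conflicts between two templates can be reproduced in bounded dimension, while conflicts among three can encode satisfiability.

The lower bounds use specially constructed polytopes and a very large constant number of templates. They do not settle the case of three single Gaussians, the optimum over deterministic classifiers, or noise-agnostic $\ell_\infty$ attacks. Reducing $G$ to a practical size also remains open.

## Appendix A: Proof of Proposition 3

We use the following facts from optimal transport [13, Theorems 6.2.4 and 6.2.7, Lemma 5.5.3]. Let $f,g$ be compactly supported densities of equal mass, and let $\omega\ge0$ be smooth with positive definite Hessian. The optimal plan for the cost $\omega(y-x)$ is induced by an essentially injective map $T$. At $f$-almost every point, $T$ is approximately differentiable, $\nabla T$ is diagonalizable with nonnegative eigenvalues, and $f=g(T)\det\nabla T$.

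Apply this to the marginal densities $f,g\le\phi$ of $\Pi$. The midpoint map $m(x)=(x+Tx)/2$ is injective on a set of full $f$-measure. Indeed, suppose two pairs in the support had the same midpoint and differences $u\ne u'$. Exchanging their endpoints would make both differences $(u+u')/2$. By strict convexity this lowers the cost, contradicting cyclical monotonicity.

The arithmetic–geometric mean inequality gives $\det\nabla m\ge\sqrt{\det\nabla T}$. By the area formula,
$$1\ge\int_{f>0}\phi(m)\det\nabla m\,dx\ge\int_{f>0}\frac{f(x)\,\phi(m(x))}{\sqrt{f(x)g(Tx)}}\,dx\ge\int f(x)\,e^{|Tx-x|^2/8}\,dx.$$
The last step uses $f,g\le\phi$ and $\phi(\frac{x+y}2)=\sqrt{\phi(x)\phi(y)}\,e^{|y-x|^2/8}$.

Now let $\omega_j$ be a mollification of $\operatorname{dist}(\cdot,C)^2$ at scale $1/j$, plus $|\cdot|^2/j$. The optimal plans $\Pi_j$ are supported in one compact set, so a subsequence converges weakly to some $\Pi'$. The marginals and the exponential bound pass to the limit. Finally,
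$$\int\operatorname{dist}(y-x,C)^2\,d\Pi'=\lim\int\omega_j\,d\Pi_j\le\lim\int\omega_j\,d\Pi=0.\qquad∎$$

## Appendix B: Proof of Proposition 8

We construct the polytopes in $[-1,1]^p$ and then multiply by $\Lambda$, choosing the $\alpha_j$ rational. For $y\in[-1,1]^t$, define its *deficiency* by $\Delta(y)=1-|y|^2/t$.

**Links:** Let $q\ge16$ be a power of two. For $i=(\theta_1,\theta_2)\in\mathbb F_q^2$, define $g_i\in\{\pm1\}^q$ by $g_i[x]=(-1)^{\operatorname{tr}(\theta_1x+\theta_2x^3)}$. Weil's bound [19, Theorem 5.38] gives $|\langle g_i,g_{i'}\rangle|\le2\sqrt q$ for $i\ne i'$. Let $g_i'\in\{\pm1\}^{q^2-1}$ be the rows of a Sylvester Hadamard matrix with its constant column removed. Distinct rows have inner product $-1$.

The *link* is the convex hull of the vectors $(\pm g_i,g_i')$. A uniformly chosen one of these vectors has mean zero and identity covariance. Suppose a point $(y,y')$ of the link gives total weight $\lambda_i$ to index $i$, and put $t=1-\sum_i\lambda_i^2$. Expanding the squares gives
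$$\Delta(y)\ge(1-2/\sqrt q)\,t,\qquad\Delta(y')=\frac{q^2}{q^2-1}\,t.\tag{9}$$

**Blocks:** Let $q_j$ be the power of two in $(p_j^{0.01}/2,\,p_j^{0.01}]$, and put $p_{j+1}=\lfloor p_j/q_j\rfloor(q_j^2-1)$. For large $p_0$ we have $p_j^{1.005}\le p_{j+1}\le p_j^{1.01}$. For each fixed $\kappa>0$, the sum $\sum_jp_j^{-\kappa}$ therefore tends to zero as $p_0\to\infty$, uniformly in $J$. Stop at the first even $J\ge2$ for which $p_J$ is at least three times the number of variables. The total size is polynomial.

To *join* blocks $j$ and $j+1$, split each into $\lfloor p_j/q_j\rfloor$ chunks, of lengths $q_j$ and $q_j^2-1$ respectively. Require corresponding chunks to lie in a link, and leave the remaining coordinates of block $j$ free. By (9), joined blocks satisfy
$$\Delta(y^{(j+1)})\le\big(1+O(p_j^{-0.005})\big)\,\Delta(y^{(j)}).\tag{10}$$

In $\mathcal A_\sigma$, fix block 0 to be $\sigma$ and join blocks $j,j+1$ for odd $j<J$. In $\mathcal B$, join blocks $j,j+1$ for even $j<J$, and constrain block $J$ as follows.

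Take disjoint copies of the formula with between $p_J/6$ and $p_J/3$ variables in total. Give each variable three coordinates $y_1,y_2,y_3$ and an auxiliary number $t$. Require $(y_1,y_2,y_3,t)$ to lie in the convex hull of the sign vectors with $t=y_1y_2y_3$. For each clause, require the sum of its three literals $\pm t$ to be at least $-1$. The zero block is always feasible.

**Property (ii):** Suppose no block has the asserted energy gap. Before scaling by $\Lambda$, the deficiencies of $a$ and $b$ then differ by at most $4\Gamma p_j^{-0.05}$ on block $j$. Start from $\Delta(a^{(0)})=0$ and apply (10) alternately to $b$ and to $a$. For large $p_0$ this gives
$$\Delta:=\Delta(b^{(J)})\le8\Gamma\sum_jp_j^{-0.05}<\epsilon_0/36.$$

Represent $(y_1,y_2,y_3,t)$ as the mean of a random sign vector. A union bound gives
$$|t|\ge1-\sum_i(1-|y_i|)\ge1-\sum_i(1-y_i^2).$$
All but $2p_J\Delta$ variables therefore have $|t|>1/2$. A clause containing only such variables is satisfied by the signs of the $t$'s, since three false literals would sum to less than $-3/2$. At most $10p_J\Delta$ of the at least $5p_J/18$ clauses are violated. This fraction is below $\epsilon_0$, so the formula is not far.

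**Properties (i) and (iii):** Choose $\sigma$, every link vertex and every free sign independently and uniformly. For (i), take the $t$'s from a satisfying assignment, and choose each triple uniformly among the sign triples with product $t$. For (iii), set block $J$ of $b$ to zero, so that $b'$ supplies independent signs there.

Before scaling, each vector in question consists of independent groups of coordinates with mean zero and identity covariance. At most $p_j$ groups start in block $j$. After multiplication by $\Sigma^{-1/2}\Lambda$, such a group is a vector $\xi$ with $|\xi|^2\le\lambda^2:=4p_j^{-0.38}\le1/4$.

Let $\xi'$ be a centered Gaussian with the covariance of $\xi$. Add independent standard Gaussian noise to each, and let $f,f'$ be the resulting densities relative to $\gamma$. The Gaussian formula gives $f'\ge\det(I+\operatorname{Cov}\xi)^{-1/2}\ge e^{-\lambda^2/2}$. The Hermite expansion gives
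$$\int(f-f')^2\,d\gamma=\sum_{k\ge3}\frac{|\mathbb E\xi^{\otimes k}-\mathbb E\xi'^{\otimes k}|^2}{k!}\le4\sum_{k\ge3}(2\lambda^2)^k=O(\lambda^6).$$
Here the moments of order at most two agree, and $\mathbb E|\xi'|^{2k}\le2^kk!\,\lambda^{2k}$.

The $\chi^2$ divergence of each group from its Gaussian counterpart is thus $O(\lambda^6)$, and so is its relative entropy. Summing over the independent groups gives relative entropy $O(\sum_jp_j^{-0.14})$. For large $p_0$, Pinsker's inequality bounds the total variation by $\eta$. ∎
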